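\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem*{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert_2}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\spl}{\mathrm{split}}
\newcommand{\crs}{\mathrm{cross}}

\title{Validity of Rank-Sum Tests for Black-Box Classifiers\\ via Two Second-Moment Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen and Lei test the fit of a black-box classifier by training a distinguisher to separate real labels from simulated ones and scoring it with a rank-sum statistic. Their main theorem says that the sample-split and cross-fit versions of the test have asymptotic level $\alpha$. We give a short proof from two second-moment bounds. The first controls the statistic and its standard error together, as the mean and standard deviation of a single vector. The second shows that two independently trained distinguishers rarely order a pair differently. The only outside results needed are the Efron--Stein and Berry--Esseen inequalities. In particular, the proof uses no cross-validation central limit theorem and no stability bound for the projections of the statistic. It also weakens the hypotheses for both tests.
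\end{abstract}

\section{Introduction}

A probabilistic classifier $\hat\eta$ fits well if labels simulated from it are hard to tell from real labels. \citet{CL} turn this principle into a test. They attach a simulated label to each holdout observation, train a score $\hat g$ to separate the two kinds of labelled point, and estimate its area under the ROC curve (AUC) on data not used for training. A large studentized estimate is evidence against $\hat\eta$. Their main result \citep[Theorem~2]{CL} is that this test is asymptotically valid under sample splitting, and also under cross-fitting when the training procedure is stable.

The cross-fit case is the difficult one, because each fold is used to train the scores for all the others. The original proof has five steps: a Hoeffding decomposition, checked by counting quadruples of indices; an $o(n^{-1/2})$ stability bound for the resulting projections, argued from sub-Weibull tails; the cross-validation central limit theorem of \citet{Lei}; an adaptation of the variance consistency theorem in the same work; and the Dvoretzky--Kiefer--Wolfowitz inequality for the estimated projections. We replace these steps with two observations.

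\begin{enumerate}
\item Take the row means of the symmetrized matrix of pairwise comparisons. Their average is twice the test statistic, and their sample variance is the variance estimator. One expansion of the row means therefore handles both quantities (Lemma~\ref{lem:fixed}).
\item Stability need not be carried through the discontinuous rank kernel. Apply the Efron--Stein inequality to the score \emph{before} taking ranks. It shows that two independent fits are close, and closeness passes through the kernel by Chebyshev's inequality, with no rate to preserve (Lemma~\ref{lem:conc}).
\end{enumerate}

After these two lemmas, the cross-fit statistic is an i.i.d.\ average plus a negligible error. We obtain the whole theorem, together with the normal limits and variance consistency behind it. Mean-square stability suffices in place of sub-Weibull stability. For sample splitting, the condition $\sigma^3\sqrt{n_2}\to\infty$ relaxes to $\sigma\sqrt{n_2}\to\infty$.

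\subsection*{Related Work}

\paragraph*{Cross-fitting and stability}
Comparing each fold with one deterministic function is a standard device \citep{Schick,DML}. The closest general result is \citet[Theorem~3]{Bayle}, which shows that for boundedly many folds, concentration of the loss is enough for asymptotic linearity. That paper also derives such concentration from stability of the loss. We use the same mechanism, but start from the stability of the score and include the short argument. \citet{Fava} studies cross-fitting when this concentration fails.

\paragraph*{Rank-sum statistics}
Our expansion is the decomposition of \citet{Hoeffding}, applied row by row. The row means are the structural components of \citet{Sen}, used for the AUC by \citet{DeLong}. \citet{LeDell} and \citet{ET} prove normal limits for cross-fitted AUCs when the fitted score has a fixed limit, which is not assumed here. The bound on the event that two scores order a pair differently is used by \citet{HuLei} and by \citet{CL}. The latter apply it to training sets that differ in one point, whereas we apply it to independent training sets.

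\section{Test Procedure}

This section recalls the construction of \citet{CL}.

\subsection{Augmented sample and distinguisher}

Let $X\sim P_X$. Given $X$, draw labels $Y,Y'\in\{0,\dots,M-1\}$ independently, from the true class probabilities $\eta(X)$ and from $\hat\eta(X)$ respectively. Write
\[
Z=(X,Y,Y'),\qquad W=(X,Y)\sim P_0,\qquad W'=(X,Y')\sim P_1 .
\]
The data $Z_1,\dots,Z_n$ are i.i.d.\ copies of $Z$, and $Z$ itself is always independent of any training data. A \emph{distinguisher} is a measurable function $g(x,y)$ with values in $[0,1]$. A training procedure $\widehat D$ maps a sample of triples to a distinguisher.

\subsection{Neyman--Pearson separation}

The AUC of a fixed $g$ is $\mu(g)=\P\{g(W_1)<g(W_2')\}$. Let $L=dP_1/dP_0\in[0,\infty]$. The separation $\rho$ is defined through the AUC of $L$ with ties broken at random:
\[
\rho+\tfrac12=\P\{L(W_1)<L(W_2')\}+\tfrac12\P\{L(W_1)=L(W_2')\}.
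\]
The null hypothesis is $H_0:\rho<\delta$. It enters only through the Neyman--Pearson bound
\begin{equation}\label{eq:NP}
\mu(g)\le\rho+\tfrac12\qquad\text{for every }g,
\end{equation}
whose standard proof is recalled in Appendix~\ref{app:NP}.

\subsection{Test statistics}

For a distinguisher $g$ and an index set $I$ of size $m\ge2$, put $R_{ij}=\ind\{g(W_i)<g(W_j')\}$ and
\[
T(g,I)=\frac1{m^2}\sum_{i,j\in I}R_{ij},\qquad
A_i=\frac1m\sum_{j\in I}(R_{ij}+R_{ji}),\qquad
\hat\sigma^2(g,I)=\frac1{m-1}\sum_{i\in I}\big(A_i-2T(g,I)\big)^2 .
\]
The row mean $A_i$ is the quantity written $\hat\phi(X_i,Y_i)+\hat\psi(X_i,Y_i')$ in \citet{CL}.

\paragraph*{Sample-split procedure}
Train $\hat g$ on $n_1$ observations and let $I$ index the other $n_2$. Set $T_\spl=T(\hat g,I)$ and $\hat\sigma_\spl=\hat\sigma(\hat g,I)$.

\paragraph*{Cross-fitting procedure}
Fix $K\ge2$ and divide the indices into folds $I_1,\dots,I_K$ of size $m=n/K$. Train $\hat g_k$ on the $N=n-m$ observations outside $I_k$. Set
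\[
T_\crs=\frac1K\sum_{k=1}^KT(\hat g_k,I_k),\qquad
\hat\sigma^2_\crs=\frac1K\sum_{k=1}^K\hat\sigma^2(\hat g_k,I_k),\qquad
\bar\mu=\frac1K\sum_{k=1}^K\mu(\hat g_k).
\]
The original proof also treats $K$ as a constant, since it uses $n/m^2=O(1/m)$. Appendix~\ref{app:K}, which the main proof does not need, extends the result to $K=o(\sqrt n)$ and shows that it is false without some restriction on $K$.

\section{Theoretical Analysis}

Throughout, the law of $Z$, the procedure $\widehat D$ and the tolerance $\delta$ may depend on $n$.

\begin{theorem}[{\citealp[Theorem~2]{CL}}]\label{thm:main}
Let $\alpha\in(0,1)$, let $z_{1-\alpha}$ be the standard normal quantile, and suppose that $\rho\le\delta$. Under Assumption~\ref{as:split} below,
\[
\P\left\{\frac{\sqrt{n_2}}{\hat\sigma_\spl}\Big(T_\spl-\delta-\frac12\Big)>z_{1-\alpha}\right\}\le\alpha+o(1).
\]
Under Assumption~\ref{as:cross} below,
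\[
\P\left\{\frac{\sqrt n}{\hat\sigma_\crs}\Big(T_\crs-\delta-\frac12\Big)>z_{1-\alpha}\right\}\le\alpha+o(1).
\]
\end{theorem}

To state the assumptions, define for a fixed $g$
\begin{gather*}
\phi_g(w)=\P\{g(w)<g(W')\},\qquad \psi_g(w')=\P\{g(W)<g(w')\},\\
f_g(Z)=\phi_g(W)+\psi_g(W')-2\mu(g),\qquad \sigma^2(g)=\E f_g(Z)^2 .
\end{gather*}
The variable $f_g(Z)$ has mean zero and ranges over an interval of length at most $2$. Hence $|f_g|\le2$ and $\sigma(g)\le1$. Averaging over the training data gives the deterministic function $f_*(z)=\E f_{\hat g_1}(z)$, which also has mean zero and is bounded by $2$. The two variance parameters of \citet{CL} are
\[
\sigma^2_\spl=\sigma^2(\hat g),\qquad \sigma^2_\crs=\E f_*(Z)^2 .
\]
We write $\nabla_i$ for the change in a quantity when the $i$th training triple is replaced by an independent copy, and $\norm{\cdot}$ for the $L_2$ norm over all randomness.

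\begin{assumption}\label{as:split}
As $n_1,n_2\to\infty$, $\sigma_\spl^3\sqrt{n_2}\to\infty$ in probability.
\end{assumption}

\begin{assumption}\label{as:cross}
There are constants $B,\beta,c>0$ with the following properties.
\begin{enumerate}
\item For every output $g$ of $\widehat D$, both $g(W)$ and $g(W')$ have densities at most $B$.
\item If $g$ is trained on $N$ i.i.d.\ triples and $\xi$ is $\nabla_ig(W)$ or $\nabla_ig(W')$, then for all $t\ge0$,
\[
\P(|\xi|\ge t)\le2\exp\{-(t/\kappa_N)^{1/\beta}\},\qquad \kappa_N=(\log N)^{-\beta}N^{-1/2}.
\]
\item $\sigma^2_\crs>c$.
\end{enumerate}
\end{assumption}

We use less than this. Because $\sigma_\spl\le1$, Assumption~\ref{as:split} implies
\begin{equation}\label{eq:weak1}
\sigma_\spl\sqrt{n_2}\to\infty\quad\text{in probability}.
\end{equation}
Let $\gamma$ be the largest of the norms $\norm{\nabla_i\hat g_1(W)}$ and $\norm{\nabla_i\hat g_1(W')}$. Integrating the tail bound in Assumption~\ref{as:cross}(2) gives $\gamma^2\le4\beta\Gamma(2\beta)\kappa_N^2$, so
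\begin{equation}\label{eq:weak2}
N\gamma^2\to0 .
\end{equation}
Assumptions~\ref{as:split} and~\ref{as:cross}(2) are used only through \eqref{eq:weak1} and \eqref{eq:weak2}.

The argument rests on two lemmas, proved in Appendix~\ref{app:proofs}. The letter $C$ denotes an absolute constant.

\begin{lemma}\label{lem:fixed}
For every fixed $g$ and every $I$ of size $m\ge2$,
\[
\Big\lVert T(g,I)-\mu(g)-\frac1m\sum_{i\in I}f_g(Z_i)\Big\rVert_2\le\frac Cm,
\qquad
\norm{\hat\sigma(g,I)-\sigma(g)}\le\frac C{\sqrt m}.
\]
By conditioning, the same bounds hold for a random $g$ independent of $(Z_i)_{i\in I}$.
\end{lemma}

\begin{lemma}\label{lem:conc}
Under Assumption~\ref{as:cross}(1) and \eqref{eq:weak2}, $d_n:=\norm{f_{\hat g_1}(Z)-f_*(Z)}\to0$.
\end{lemma}

\subsection{Asymptotic Normality}

We use the Berry--Esseen inequality \citep[Section~XVI.5]{Feller} in the following form. If $\xi_1,\dots,\xi_m$ are i.i.d.\ with mean zero, variance $\sigma^2>0$ and $|\xi_i|\le2$, then
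\begin{equation}\label{eq:BE}
\sup_t\Big|\P\Big\{\frac1{\sigma\sqrt m}\sum_i\xi_i\le t\Big\}-\Phi(t)\Big|
\le\frac{3\,\E|\xi_1|^3}{\sigma^3\sqrt m}\le\frac{6}{\sigma\sqrt m}.
\end{equation}

For the sample-split statistic, Lemma~\ref{lem:fixed} gives
\[
\frac{\sqrt{n_2}}{\sigma_\spl}\big(T_\spl-\mu(\hat g)\big)
=\frac1{\sigma_\spl\sqrt{n_2}}\sum_{i\in I}f_{\hat g}(Z_i)+\frac{O_p(1)}{\sigma_\spl\sqrt{n_2}} .
\]
The last term is $o_p(1)$ by \eqref{eq:weak1}. By \eqref{eq:BE} and \eqref{eq:weak1}, the conditional distribution function of the first term given $\hat g$ tends to $\Phi$ in probability. Bounded convergence then yields
\begin{equation}\label{eq:clt1}
\sqrt{n_2}\,\big(T_\spl-\mu(\hat g)\big)/\sigma_\spl\xrightarrow{d}\mathcal N(0,1).
\end{equation}

For the cross-fit statistic, put $u_i=f_{\hat g_k}(Z_i)-f_*(Z_i)$ for $i\in I_k$. Averaging Lemma~\ref{lem:fixed} over the folds gives
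\begin{equation}\label{eq:expand}
\sqrt n\,(T_\crs-\bar\mu)=\frac1{\sqrt n}\sum_{i=1}^nf_*(Z_i)+\frac1{\sqrt n}\sum_{i=1}^nu_i+O_p\Big(\frac K{\sqrt n}\Big).
\end{equation}
Given the data outside $I_k$, the variables $(u_i)_{i\in I_k}$ are i.i.d.\ with mean zero, so their sum has $L_2$ norm $\sqrt m\,d_n$. Whatever the dependence between folds, the triangle inequality and Lemma~\ref{lem:conc} give
\begin{equation}\label{eq:u}
\Big\lVert\frac1{\sqrt n}\sum_{i=1}^nu_i\Big\rVert_2\le\sqrt K\,d_n\to0 .
\end{equation}
The first sum in \eqref{eq:expand} has i.i.d.\ terms with variance $\sigma^2_\crs>c$. By \eqref{eq:BE},
\begin{equation}\label{eq:clt2}
\sqrt n\,(T_\crs-\bar\mu)/\sigma_\crs\xrightarrow{d}\mathcal N(0,1).
\end{equation}

\subsection{Variance Estimation}

For sample splitting, the second bound in Lemma~\ref{lem:fixed} and \eqref{eq:weak1} give
\begin{equation}\label{eq:var1}
\frac{\hat\sigma_\spl}{\sigma_\spl}=1+\frac{O_p(1)}{\sigma_\spl\sqrt{n_2}}\xrightarrow{p}1 .
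\end{equation}
For cross-fitting, $\sigma(g)$ and $\sigma_\crs$ are the $L_2$ norms of $f_g$ and $f_*$, so $\norm{\sigma(\hat g_k)-\sigma_\crs}\le d_n$. The triangle inequality in $\mathbb R^K$ gives $(\hat\sigma_\crs-\sigma_\crs)^2\le K^{-1}\sum_k(\hat\sigma(\hat g_k,I_k)-\sigma_\crs)^2$. With Lemma~\ref{lem:fixed} and $\sigma_\crs^2>c$, we obtain
\begin{equation}\label{eq:var2}
\norm{\hat\sigma_\crs-\sigma_\crs}\le\frac C{\sqrt m}+d_n\to0,
\qquad\text{so}\qquad \frac{\hat\sigma_\crs}{\sigma_\crs}\xrightarrow{p}1 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By \eqref{eq:var1} and \eqref{eq:var2}, the estimated standard deviations are positive with probability tending to one, and they may replace the true ones in \eqref{eq:clt1} and \eqref{eq:clt2}. When $\rho\le\delta$, \eqref{eq:NP} shows that $\mu(\hat g)$ and $\bar\mu$ are at most $\delta+\frac12$. Each test statistic is therefore bounded above by a variable that converges in law to $\mathcal N(0,1)$.
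\end{proof}

\begin{remark}
The proof covers random tie-breaking as well. Include the auxiliary uniform variables in $W_i$ and $W_i'$, and define $\mu,\phi,\psi$ from the tie-broken comparison. Lemma~\ref{lem:fixed} uses only that $R_{ij}\in[0,1]$ is a fixed function of $(W_i,W_j')$, and the proof of \eqref{eq:NP} applies as written. Under Assumption~\ref{as:cross}(1), tie-breaking does not change $f_g$, so Lemma~\ref{lem:conc} is unaffected.
\end{remark}

\section{Discussion}

For a fixed number of folds, stability has a single role: it makes two independent fits agree on the order of most pairs. Given the variance lower bound, the cross-fit test is valid for any procedure with this agreement property, because the second half of the proof of Lemma~\ref{lem:conc} uses nothing else. Like the test itself, the property is unchanged by strictly increasing transformations of the score. Our argument says nothing about procedures whose independent fits keep disagreeing. It would be useful to know whether the variance correction of \citet{Fava} can be adapted to rank sums in that case.

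\appendix
\section{Proofs}\label{app:proofs}

\subsection{A Fixed Distinguisher}

\begin{proof}[Proof of Lemma~\ref{lem:fixed}]
Write $\mu=\mu(g)$, $\sigma=\sigma(g)$ and $f_i=f_g(Z_i)$, and let a bar denote an average over $I$. Define
\[
r_{ij}=R_{ij}+R_{ji}-2\mu-f_i-f_j,\qquad e_i=\frac1m\sum_{j\in I}r_{ij},
\]
so that
\begin{equation}\label{eq:row}
A_i=(2\mu+\bar f)+f_i+e_i .
\end{equation}
We have $r_{ij}=r_{ji}$ and $|r_{ij}|\le6$. For $i\ne j$, the definition of $f_g$ gives $\E[r_{ij}\mid Z_i]=0$. Two distinct pairs share at most one index, and conditioning on the shared observation, if any, shows that the variables $(r_{ij})_{i<j}$ are orthogonal. Bounding the diagonal terms by $6$, we get
\[
\norm{e_i}\le\frac6m\big(1+\sqrt{m-1}\big)\le\frac{12}{\sqrt m},
\qquad
\norm{\bar e}\le\frac6{m^2}\big(m+\sqrt{2m(m-1)}\big)\le\frac{15}m .
\]

Taking the mean of \eqref{eq:row} gives $T(g,I)=\mu+\bar f+\bar e/2$, which proves the first bound.

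Now take the sample standard deviation $\sd$ of \eqref{eq:row}, with divisor $m-1$. It is a seminorm that vanishes on constant vectors, and $\hat\sigma(g,I)=\sd(A)$. With $S=\sd(f)$,
\[
\norm{\hat\sigma(g,I)-S}\le\norm{\sd(e)}\le\sqrt2\,\max_i\norm{e_i}\le17/\sqrt m .
\]
It remains to compare $S$ with $\sigma$. If $\sigma=0$, then $S=0$ almost surely. Otherwise $|S-\sigma|\le|S^2-\sigma^2|/\sigma$, and
\[
S^2-\sigma^2=\frac1m\sum_i(f_i^2-\sigma^2)-\binom m2^{-1}\sum_{i<j}f_if_j .
\]
Each sum has orthogonal terms. Since $\E f_i^4\le4\sigma^2$ and $\sigma\le1$, the right side has norm at most $2\sigma/\sqrt m+\sigma^2\binom m2^{-1/2}\le4\sigma/\sqrt m$. Thus $\norm{S-\sigma}\le4/\sqrt m$.
\end{proof}

\subsection{Two Independent Distinguishers}

The Efron--Stein inequality \citep{ES,Steele} states that for independent samples $\mathcal D,\tilde{\mathcal D}$, each of $N$ i.i.d.\ points from the same law, and any square-integrable $h$,
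\[
\E\big(h(\mathcal D)-h(\tilde{\mathcal D})\big)^2=2\operatorname{Var}h(\mathcal D)\le\sum_{i=1}^N\norm{\nabla_ih(\mathcal D)}^2 .
\]

\begin{proof}[Proof of Lemma~\ref{lem:conc}]
Train $g$ and $\tilde g$ on independent samples of size $N$, and independently draw $(V,V')\sim P_0\times P_1$. Put
\[
G=g(V')-g(V),\qquad \tilde G=\tilde g(V')-\tilde g(V),\qquad \Delta=\ind\{G>0\}-\ind\{\tilde G>0\}.
\]
Since $\norm{\nabla_iG}\le2\gamma$, Efron--Stein applied given $(V,V')$ yields $\E(G-\tilde G)^2\le4N\gamma^2$. Given $(g,V)$, the variable $G$ has density at most $B$. Also, $\Delta\ne0$ forces $|G|\le|G-\tilde G|$. Hence, for every $t>0$,
\[
\E\Delta^2\le\P(|G|\le t)+\P(|G-\tilde G|>t)\le2Bt+\frac{4N\gamma^2}{t^2}.
\]
Letting $n\to\infty$ and then $t\to0$ shows that $\norm\Delta\to0$.

The differences of the projections are conditional expectations of $\Delta$:
\[
(\phi_g-\phi_{\tilde g})(V)=\E[\Delta\mid g,\tilde g,V],\qquad
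(\psi_g-\psi_{\tilde g})(V')=\E[\Delta\mid g,\tilde g,V'].
\]
So $(\phi_g-\phi_{\tilde g})(W)$ and $(\psi_g-\psi_{\tilde g})(W')$ each have norm at most $\norm\Delta$. Centering their sum given $(g,\tilde g)$ produces $f_g(Z)-f_{\tilde g}(Z)$. Averaging that over $\tilde g$ produces $f_g(Z)-f_*(Z)$. Neither operation increases the $L_2$ norm, so $d_n\le2\norm\Delta\to0$.
\end{proof}

\subsection{The Neyman--Pearson Bound}\label{app:NP}

\begin{proof}[Proof of \eqref{eq:NP}]
Let $p_0,p_1$ be the densities of $P_0,P_1$ with respect to $P_0+P_1$. The comparison $q(w,w')=\ind\{g(w)<g(w')\}$ satisfies $q\ge0$ and $q(w,w')+q(w',w)\le1$, also when ties are given weight $\frac12$. Symmetrizing in $(w,w')$,
\[
\mu(g)=\iint q(w,w')\,p_0(w)p_1(w')\le\frac12\iint\max\{p_0(w)p_1(w'),\,p_0(w')p_1(w)\}.
\]
Equality holds when $q$ compares $L(w)$ with $L(w')$ and gives ties weight $\frac12$. The right side therefore equals $\rho+\frac12$.
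\end{proof}

\section{A Growing Number of Folds}\label{app:K}

The proof of Theorem~\ref{thm:main} is complete. This appendix goes beyond it by letting $K$ depend on $n$.

\subsection{Validity for $K=o(\sqrt n)$}

\begin{proposition}\label{prop:K}
Under Assumption~\ref{as:cross}(1), Assumption~\ref{as:cross}(3) and \eqref{eq:weak2}, the limits \eqref{eq:clt2} and \eqref{eq:var2} and the cross-fit part of Theorem~\ref{thm:main} hold whenever $2\le K=o(\sqrt n)$.
\end{proposition}

Step~1 below is a one-dimensional form of the comparison between the $\dot H^{-1}$ and Wasserstein distances \citep{Loeper,Peyre}. Step~2 is a version of \citet[Theorem~2]{Bayle}. We prove both directly.

\begin{proof}
The remainder in \eqref{eq:expand} and the bound \eqref{eq:var2} still tend to zero, so only \eqref{eq:u} needs to be replaced.

\medskip\noindent\textbf{Step 1.}
Fix two outputs $g,\tilde g$ of $\widehat D$. Let $U=g(W)$ and $\tilde U=\tilde g(W)$ have distribution functions $F$ and $\tilde F$. Put $a=\norm{U-\tilde U}$ and $b=\norm{g(W')-\tilde g(W')}$. The function $H=F-\tilde F$ is $B$-Lipschitz and vanishes outside $[0,1]$. Set $s=(B\int H^2)^{1/2}$, so that $\norm{H(\xi)}\le s$ whenever $\xi$ has density at most $B$. By Fubini's theorem,
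\[
s^2=B\,\E\int_U^{\tilde U}H(t)\,dt
\le B\,\E\Big[|\tilde U-U|\,|H(U)|+\frac B2(\tilde U-U)^2\Big]\le Bas+\frac{(Ba)^2}2 .
\]
Hence $s\le2Ba$. It follows that $\psi_g-\psi_{\tilde g}=(F\circ g-F\circ\tilde g)+H\circ\tilde g$ has norm at most $Bb+2Ba$ under $P_1$. In the same way, $\phi_g-\phi_{\tilde g}$ has norm at most $Ba+2Bb$ under $P_0$. So $\norm{f_g(Z)-f_{\tilde g}(Z)}\le3B(a+b)$. Applying this to training sets that differ in one point gives
\begin{equation}\label{eq:projstab}
\norm{\nabla_jf_{\hat g_1}(Z)}\le6B\gamma .
\end{equation}

\noindent\textbf{Step 2.}
Let $Q_j\xi=\xi-\E[\xi\mid Z_l,\ l\ne j]$. These operators are commuting orthogonal projections, and $Q_iu_i=u_i$. Therefore
\[
\E u_iu_j=\E[(Q_ju_i)(Q_iu_j)]\le\tfrac12\big(\norm{Q_ju_i}^2+\norm{Q_iu_j}^2\big).
\]
The quantity $\norm{Q_ju_i}^2$ equals $d_n^2$ if $j=i$, and it vanishes for other $j$ in the fold of $i$. For the remaining $N$ indices it equals $\frac12\norm{\nabla_ju_i}^2\le18B^2\gamma^2$. Summing over $i$ and $j$,
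\[
\Big\lVert\frac1{\sqrt n}\sum_iu_i\Big\rVert_2^2\le d_n^2+18B^2N\gamma^2\to0 .\qedhere
\]
\end{proof}

\begin{remark}
Step~1 also proves the $o(n^{-1/2})$ stability bound for $\phi+\psi$ stated in the appendix of \citet{CL}. The argument printed there does not appear to reach this rate. Its threshold $\epsilon\asymp(\log n)^{-\beta/2}n^{-1/2}$ leaves a tail bound $\exp\{-\Theta(\sqrt{\log n})\}$, which is larger than $n^{-1/2}$.
\end{remark}

\subsection{Failure for $K=n/2$}

The following example uses the checksum trick familiar from hat-guessing puzzles. Let $X$ be uniform on $[0,1]$, $M=3$ and $\eta=\hat\eta\equiv(\frac13,\frac13,\frac13)$. Then $\rho=0$. Take $\delta=0.01$. From $N$ training triples, output
\[
g(x,y)=\frac x2+\frac y8\,\ind\{x\le0.01\}+\frac{h(y)}{N^2},
\]
where $h(y)=1-y/2$ if the number of training triples with $Y<Y'$ is divisible by $3$, and $h(y)=y/2$ otherwise.

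Assumption~\ref{as:cross} holds for large $N$. The densities are at most $4$, and $|\nabla_ig|\le N^{-2}$. Since $P_0=P_1$, we have $f_g(Z)=F(g(W'))-F(g(W))$, where $F$ is the distribution function of $g(W)$. On the event $\{X\le0.01,\,Y=0,\,Y'=2\}$, this is at least $\P(0.1\le X\le0.4)=0.3$ for either choice of $h$. Thus $\sigma_\crs^2\ge0.3^2/900$.

Let $E$ be the event that the number of $i\le n$ with $Y_i<Y_i'$ is divisible by $3$, so that $\P(E)\to\frac13$. Call a fold $I_k=\{i,j\}$ \emph{good} if $X_i,X_j>0.01$ and $|X_i-X_j|>2N^{-2}$. This depends only on the features and has probability tending to $0.99^2$. Let $\xi_k$ count the members of $I_k$ with $Y<Y'$ if there are any, and those with $Y>Y'$ otherwise. The $\xi_k$ are i.i.d.\ and independent of the features, with mean $\frac23+\frac49=\frac{10}9$.

On $E$, every good fold has $R_{ij}+R_{ji}=1$ and $R_{ii}+R_{jj}=\xi_k$. By the law of large numbers, on $E$,
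\[
T_\crs\ge0.99^2\cdot\frac{1+10/9}4-o_p(1)>0.517-o_p(1).
\]
The estimate $\hat\sigma_\crs$ is bounded, and on $E$ it is positive as soon as one good fold has $\xi_k=1$. So the test rejects a true null with probability at least $\frac13-o(1)$, whatever the value of $\alpha$.

\end{document}
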